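# Explaining Away Among Many Weak Causes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two causes of a logistic effect explain each other away when all its other causes are known. We ask how many of the other causes can be left unknown. Suppose that the causes are independent, that the effect is observed, and that each unknown cause changes its log odds by at most $w$. We prove that the largest number of unknown causes for which explaining away is guaranteed is asymptotic to $e^{2\pi^2/w}/(4\pi^2)$ as $w\to0$. For a probit effect, with $w$ measured on the probit scale, the answer is $e^{2\pi^2/w^2}/(2\pi^2)$. No sigmoid link tolerates arbitrarily many unknown causes at every baseline risk, however small $w$ is. For the logistic link we also find, to leading order, the largest possible reversal of explaining away and the baseline log odds above which no reversal occurs.**

## I. Explaining Away with Hidden Causes

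Consider a patient with a blood clot, $C$. Two possible causes are $A$, a long flight, and $B$, recent surgery. A third is $X$, a clotting disorder with prior probability $0.01$. Suppose that the three are independent and combine as in logistic regression. The odds of a clot start at $1/1000$. Each of $A$ and $B$ multiplies them by $10$, and $X$ multiplies them by $10^4$.

If the patient is known to have the disorder, news of the flight makes surgery less likely. The same is true if the patient is known not to have it. Now suppose that the disorder has not been tested for. The probability of a clot given neither, one, or both of $A$ and $B$ is about $0.0101$, $0.0197$, or $0.1000$. The posterior odds of surgery are therefore $2.6$ times *higher* with the flight than without it.

Wellman and Henrion [12] showed that explaining away corresponds to *negative product synergy*, a condition imposed for each assignment to the remaining causes. Druzdzel and Henrion [2] found that it need not survive averaging over those causes. They gave a stronger matrix condition that covers every joint distribution of the remaining causes, and they showed that the noisy-OR satisfies it. Pearl [10] treats linear models with Gaussian causes. Work on selection bias gives the intercausal sign for a logistic effect of two causes [6], [8].

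The example shows that logistic gates, which are standard in epidemiology and in sigmoid belief networks [7], can fail the matrix condition. But it relies on a hidden cause of enormous strength. A more usual situation is a large number of independent hidden causes, each of them weak. Their total is nearly Gaussian, and a Gaussian total would preserve explaining away. Is it then safe to ignore them?

We show that it is safe for exponentially many weak causes, though not for arbitrarily many, and we locate the transition to within a factor $1+o(1)$. The obstruction is a small periodic ripple that appears when the hidden causes have equal strengths. Bobkov and Marsiglietti [1] identified the same obstruction in local limit theorems for smoothed Bernoulli sums. Our main task is to show that no choice of strengths, priors, and baseline brings about failure appreciably sooner. The method combines exponential tilting with Fourier inversion, as in Odlyzko and Richmond's work on repeated convolutions [9], and uses a convexity device from the theory of concentration functions [3].

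Section II defines the gates and their capacity for hidden causes. Section III determines that capacity. Section IV treats unlimited numbers of causes and other kinds of evidence, and Section V gives a consequence for diagnostic search. The theorems are proved in the Appendix.

## II. Sum Gates

We identify each cause with its numerical contribution to the effect. A *link* is a continuous, nondecreasing, nonconstant function $F:\mathbb R\to(0,1)$. Our main examples are the logistic link $\sigma(u)=1/(1+e^{-u})$ and the probit link $\Phi$, the standard normal distribution function.

**Definition 1** *(Sum Gate):* Let $a,b,x_1,\dots,x_n$ be independent variables, each with finitely many real values. They act on $C$ through a *sum gate* with link $F$ and baseline $\beta$ if

$$\Pr(C\mid a\,b\,x_1\cdots x_n)=F(\beta+a+b+x_1+\cdots+x_n).$$

The $x_i$ are the *hidden causes*. The *strength* of a cause is the difference between its largest and smallest values. A *propositional* cause equals $0$ when absent and equals its strength when present.

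In a logistic gate, a propositional cause of strength $w$ has odds ratio $e^w$.

Following [12], we say that the gate *explains away* if, for all $a_1>a_2$ and $b_1>b_2$,

$$\frac{\Pr(C\mid a_1b_1)\Pr(C\mid a_2b_2)}{\Pr(C\mid a_1b_2)\Pr(C\mid a_2b_1)}\le1. \tag{1}$$

Here the hidden causes have been averaged out. By Bayes's rule, the left side is the posterior odds ratio between $a$ and $b$ given $C$.

**Definition 2** *(Capacity):* For $F=\sigma$ or $\Phi$, the *capacity* $N_F(w)$ is the largest $n$ such that every sum gate with link $F$ and at most $n$ hidden causes, each of strength at most $w$, explains away. The priors, the baseline, and the strengths of $a$ and $b$ are unrestricted.

Write

$$Z=x_1+\cdots+x_n,\qquad G(s)=\mathbb E\,F(s+Z),$$

so that $\Pr(C\mid ab)=G(\beta+a+b)$.

**Lemma 1:** If $\log G$ is concave, the gate explains away. Otherwise (1) fails for some baseline and some propositional $a$ and $b$ of equal, arbitrarily small strength.

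Indeed, the logarithm of the ratio in (1) is a mixed second difference of $\log G$, which concavity makes nonpositive. A continuous function that is not concave has a positive second difference with some step $h$. That difference is a positive combination of second differences with step $h/k$, for any positive integer $k$, so one of those is positive too.

Both $\sigma$ and $\Phi$ are log-concave. Thus both gates explain away when no cause is hidden.

## III. Capacity for Hidden Causes

One might hope that sufficiently weak hidden causes are harmless in any number, at least for a well-chosen link. They are not.

**Theorem 1** *(No Link Is Safe):* For every link $F$ and every $w>0$, there is a sum gate with link $F$, all of whose causes are propositional and of strength at most $w$, that does not explain away.

The noisy-OR escapes this theorem because its response $1-e^{-u}$ is defined only on a half-line, where it is concave.

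Our main result says when the failure first occurs for logistic gates. We write $\sim$ when a ratio tends to $1$.

**Theorem 2** *(Logistic Capacity):* As $w\to0$,

$$N_\sigma(w)\sim\frac{e^{2\pi^2/w}}{4\pi^2}.$$

The guarantee covers multivalent causes with unequal strengths and arbitrary priors. The matching counterexamples need only propositional causes of strength at most $w$.

For a sense of scale, the expression in Theorem 2 is about $130$ for odds ratios of $10$, and about $6\times10^{10}$ for odds ratios of $2$. These are values of an asymptotic formula, not certified bounds at those odds ratios.

The source of the formula can be seen informally. Let the hidden causes all have strength $w$, and let their total have a large variance $V$. Near the least favorable baseline, $\log G$ is roughly a linear function plus

$$-\frac{y^2}{2V}-4e^{-2\pi^2/w}\cos\frac{2\pi y}{w},$$

where $y$ is the distance from that baseline. The parabola produces explaining away, and it flattens as causes are added. The ripple records the spacing of the possible totals, and it does not flatten. Their curvatures balance at $V=w^2e^{2\pi^2/w}/(16\pi^2)$. Since $n$ causes can supply a variance of $nw^2/4$, this gives the stated capacity.

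The ripple is invisible if all causes, including $a$ and $b$, are propositional with the same strength. In that case a log-concave link explains away for every $n$, because a convolution of log-concave sequences is log-concave [5].

Gaussian noise suppresses the ripple more strongly.

**Theorem 3** *(Probit Capacity):* As $w\to0$,

$$N_\Phi(w)\sim\frac{e^{2\pi^2/w^2}}{2\pi^2}.$$

The proof gives the same formula for a continuous effect equal to $\beta+a+b+Z$ plus standard Gaussian noise. In that case (1) is required at every observed value, with densities in place of probabilities.

## IV. Extensions

### A. Any Number of Causes

Beyond the capacity, the sign of the intercausal relation is no longer guaranteed. We can still bound how far it goes the wrong way.

Consider logistic gates with any number of hidden causes of strength at most $w$, and with propositional $a$ and $b$ of strengths $\alpha,\alpha'>0$. Let $R(w)$ be the least constant such that the odds ratio in (1) never exceeds $\exp(R(w)\,\alpha\alpha')$.

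**Theorem 4** *(Size of the Reversal):* As $w\to0$,

$$R(w)\sim\frac{16\pi^2}{w^2}\,e^{-2\pi^2/w}.$$

So no crowd of sufficiently weak independent causes can reproduce the reversal in our opening example.

The exact sign can be recovered by restricting the baseline. When causes make nonnegative contributions, $\sigma(\beta)$ is the *leak*, the probability of the effect with every contribution zero. Put

$$\beta_*(w)=\frac{w\,e^{2\pi^2/w}}{16\pi^2}.$$

**Theorem 5** *(Leak Threshold):* Fix $0<\varepsilon<1$, and let $w$ be sufficiently small. Consider logistic gates with $a,b\ge0$ and any number of hidden causes with values in $[0,w]$. Every such gate with $\beta\ge-(1-\varepsilon)\beta_*(w)$ explains away. Some such gate with $\beta\ge-(1+\varepsilon)\beta_*(w)$ does not.

In particular, for any fixed leak, sufficiently weak nonnegative hidden causes are harmless in any number.

### B. Other Evidence

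Observing some of the $x_i$ changes only the baseline. Separate tests of individual causes change only their priors. Theorems 2–4 allow both changes. They also apply when the effect is observed to be absent, because $1-F(u)=F(-u)$ for both links, and reversing both $a$ and $b$ preserves (1).

The guarantees do not extend to every indirect report of the effect. A report with false positives has likelihood proportional to $r+G$ for some $r>0$. This is not log-concave even when no cause is hidden.

### C. Dependent Causes

Independence is essential. The clotting disorder of Section I can be split into $\lceil(\log 10^4)/w\rceil$ perfectly correlated causes, each of strength at most $w$. A criterion that covers all joint distributions, such as that of [2], can therefore certify a logistic capacity of only $O(1/w)$. Independence raises this to an exponential in $1/w$.

## V. Pruning with Background Causes

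Henrion's search method for diagnosis [4] rests on a diminishing-returns property. The factor by which an added disease multiplies the posterior probability of a diagnosis must not increase as the diagnosis grows. Negative product synergy supplies this property [4], [12]. A model that lists only the diseases, however, has already averaged over the other causes of each finding.

Suppose that independent propositional diseases make nonnegative contributions, of any strength, to conditionally independent logistic findings. Let each finding also have its own background causes, at most $N_\sigma(w)$ in number and each of strength at most $w$. Assume that the background causes are independent of one another and of the diseases.

By Lemma 1 and Section IV-B, each finding, present or absent, has a likelihood that is log-concave in the total contribution of the diseases. The likelihood ratio for adding a disease therefore cannot rise as other diseases are added. Multiplying over the findings and by the prior odds of the disease gives the required property. The search may thus leave out exponentially many weak background causes per finding and keep its pruning rule.

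## VI. Conclusions

A sum gate can explain away in every fully specified context and fail to do so when some causes are hidden. With independent hidden causes of strength at most $w$, this can happen for every link and every $w>0$. For logistic and probit gates, we have found the leading-order number of causes needed as $w\to0$. For logistic gates, the failure is also exponentially faint, and with nonnegative causes it requires an extremely small leak. The results are asymptotic, and explicit error bounds at moderate odds ratios remain to be found.

## Appendix: Proofs

### A. Arbitrary Links

**Theorem 1:** For every link and every $w>0$, explaining away fails in some sum gate with propositional causes of strength at most $w$.

*Proof:* Suppose not. By Lemma 1, $G$ is log-concave for every family of such hidden causes. The empty family shows that $F$ is log-concave. Then $\log F$ has a supporting line of some slope $\theta_0>0$.

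Fix $0<\theta<\theta_0$. The function $k(u)=F(u)e^{-\theta u}$ decays exponentially in both directions. Its Fourier transform $\hat k$ is therefore real-analytic, and $\hat k(0)>0$. Choose $0<d\le w$ with $\hat k(2\pi/d)\ne0$.

Take $2m$ hidden causes of strength $d$, each with prior odds $e^{-\theta d}$. Then $e^{-\theta y}G(y-md)$ is a constant multiple of

$$\sum_{|j|\le m}\frac{\binom{2m}{m+j}}{\binom{2m}{m}}\,k(y+jd),$$

so this function is log-concave. As $m\to\infty$, it converges to $\sum_{j\in\mathbb Z}k(y+jd)$ by dominated convergence. The limit is positive, log-concave, and periodic, and hence constant. But its first Fourier coefficient is $\hat k(2\pi/d)/d\ne0$. □

### B. Fourier Estimates

From now on, limits are taken along a sequence of problems with $w\to0$. All other data may vary along the sequence. Put $\omega=2\pi/w$ and

$$W(\xi)=\begin{cases}\xi^2/\cosh\pi\xi&\text{(logistic case)},\\ \xi^2e^{-\xi^2/2}&\text{(probit case)},\end{cases}\qquad V_*=\frac1{2W(\omega)}.$$

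In the two cases, respectively,

$$V_*\sim\frac{w^2e^{2\pi^2/w}}{16\pi^2},\qquad V_*=\frac{w^2e^{2\pi^2/w^2}}{8\pi^2}. \tag{2}$$

Let $U$ be a sum of independent mean-zero variables $U_i$, each of strength at most $w$. Let $V$ be its variance, $\varphi$ its characteristic function, and $\ell=\sqrt{1+V}$. Call a frequency $\xi$ *low* if $|\xi|\le\omega/2$, and *high* otherwise.

**Lemma 2:** At low frequencies,

$$|\varphi(\xi)|\le e^{-2V\xi^2/\pi^2},\qquad |\varphi(\xi)-e^{-V\xi^2/2}|\le wV|\xi|^3.$$

*Proof:* Let $D_i$ be the difference of two independent copies of $U_i$. Then $|D_i|\le w$ and $\sum_i\mathbb E D_i^2=2V$. Since $|\mathbb Ee^{i\xi U_i}|^2=1-2\,\mathbb E\sin^2(\xi D_i/2)$, we have, for every $\xi$,

$$|\varphi(\xi)|\le\exp\Big(-\sum_i\mathbb E\sin^2(\xi D_i/2)\Big). \tag{3}$$

The first bound follows from $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$.

For the second, let $v_i=\operatorname{Var}U_i\le w^2/4$. At low frequencies, Taylor's theorem gives

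$$|\mathbb Ee^{i\xi U_i}-e^{-v_i\xi^2/2}|\le wv_i|\xi|^3/6+v_i^2\xi^4/8\le wv_i|\xi|^3.$$

All factors have modulus at most $1$, so these errors add. □

In particular, $\varphi(\eta/\ell)-e^{-V\eta^2/(2\ell^2)}\to0$ for each fixed $\eta$. Suppose that $\ell\to\infty$, and that functions $P$, bounded in modulus by a fixed polynomial, converge pointwise to $P_\infty$. Dominated convergence then gives

$$\ell\int_{\rm low}P(\ell\xi)\varphi(\xi)\,d\xi\to\int P_\infty(\eta)e^{-\eta^2/2}\,d\eta. \tag{4}$$

The next lemma shows that equal strengths produce the largest ripple.

**Lemma 3:** We have

$$T:=\int_{\rm high}W|\varphi|\,d\xi\le(1+o(1))\frac{\sqrt{2\pi}}{\ell V_*}+o(\ell^{-3}). \tag{5}$$

In particular, $T=o(1/\ell)$. If $V\ge w^{-8}$ and $U$ takes its values in $w(\mathbb Z+\frac12)$, then

$$\int_{\rm high}W\varphi\,d\xi=-(1+o(1))\frac{\sqrt{2\pi}}{\ell V_*}+o(\ell^{-3}). \tag{6}$$

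*Proof:* If $V<w^{-8}$, then $T\le\int_{\rm high}W=o(w^{12})=o(\ell^{-3})$. So assume $V\ge w^{-8}$, in which case $\ell\sim\sqrt V$.

Define a probability measure on $(0,w]$ by

$$\lambda(S)=\frac1{2V}\sum_i\mathbb E\big[D_i^2\,\mathbf 1\{|D_i|\in S\}\big].$$

By (3) and Jensen's inequality, $|\varphi(\xi)|$ is at most the $\lambda$-average over $d$ of

$$g_d(\xi)=\exp\big(-2V\sin^2(\xi d/2)/d^2\big).$$

It suffices to prove (5) for $g_d$ in place of $|\varphi|$, uniformly in $0<d\le w$.

At distance at least $w^2$ from all multiples of $2\pi/d$,

$$g_d\le e^{-2Vw^4/\pi^2}\le e^{-2\sqrt V/\pi^2}.$$

These frequencies contribute $o(\ell^{-3})$.

At distance $\eta\le w^2$ from a multiple, $\sin^2(\xi d/2)=(1+o(1))\eta^2d^2/4$ uniformly. The integral of $g_d$ over each such window is therefore at most $(1+o(1))\sqrt{2\pi}/\ell$. The window at zero contains no high frequency. On the windows at $\pm2\pi k/d$, for $k\ge1$, we have $W\le W(k\omega-w^2)$, because $W$ is even and eventually decreasing. Since $\omega w^2\to0$,

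$$2\sum_{k\ge1}W(k\omega-w^2)\sim2W(\omega)=1/V_*.$$

This proves (5).

For (6), note that $\varphi(\xi+\omega)=-\varphi(\xi)$, and use the same windows with $d=w$. By Lemma 2, the frequencies outside them contribute $o(\ell^{-3})$. By Lemma 2 and (4), the integrals of $\varphi$ and of $|\varphi|$ over $[-w^2,w^2]$ are both asymptotic to $\sqrt{2\pi}/\ell$. Each of the windows at $\pm\omega$ thus contributes $-(1+o(1))W(\omega)\sqrt{2\pi}/\ell$. The remaining windows contribute $o(W(\omega)/\ell)$. □

### C. Logistic Gates

Let $K(t)=\pi/\sin\pi t$, and write $t=\theta+i\xi$. Euler's beta integral gives $\int\sigma(u)e^{-tu}du=K(t)$ for $0<\theta<1$, and $\int\sigma'(u)e^{-tu}du=tK(t)$ for $|\theta|<1$. By Fourier inversion,

$$\sigma^{(j)}(u)=\frac1{2\pi}\int t^jK(t)e^{tu}\,d\xi. \tag{7}$$

This holds for $0<\theta<1$ when $j=0$, and for $|\theta|<1$ when $j\ge1$.

For noninteger $\theta$, the identity $\sin\pi t=\sin\pi\theta\cosh\pi\xi+i\cos\pi\theta\sinh\pi\xi$ gives

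$$|K(t)|\le|K(\theta)|,\qquad |K(t)|\le\frac{\pi}{\sinh\pi|\xi|},\qquad |K(\theta)|\ge\pi. \tag{8}$$

It also shows that $K(\theta+i\eta/\ell)/K(\theta)\to1$ for fixed $\eta$ whenever $\ell\operatorname{dist}(\theta,\mathbb Z)\to\infty$.

Write $M(\theta)=\mathbb Ee^{\theta Z}$, and let $\mathbb E_\theta$ denote expectation after reweighting the prior by $e^{\theta Z}/M(\theta)$. Under this tilt the causes remain independent and keep their strengths. Let $\mu(\theta)$ and $V_\theta$ be the tilted mean and variance of $Z$. Now put $V=V_0$ and $\ell=\sqrt{1+V}$.

We have $\mu'=V_\theta$. The derivative of $V_\theta$ is the sum of the third central moments of the causes, so its modulus is at most $wV_\theta$. Hence, for $\theta,\theta'\in[-1,1]$,

$$V_\theta=(1+O(w))V,\qquad \mu(\theta)-\mu(\theta')=(1+O(w))(\theta-\theta')V. \tag{9}$$

We may therefore use the same $\ell$ in (4) and (5) for all these tilts.

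**Lemma 4:** Consider any sequence of logistic gates with hidden causes of strength at most $w\to0$, and points $s$ at which $\Delta:=(\log G)''(s)>0$. Then

$$\liminf V/V_*\ge1,\qquad \limsup V_*\Delta\le1.$$

*Proof:* Absorb $s$ into $Z$, so that $s=0$. Since $\sigma(u)=e^u\sigma(-u)$,

$$G(y)=e^yM(1)\,\mathbb E_1\sigma(-y-Z).$$

Thus replacing the law of $Z$ by the law of $-Z$ under $\mathbb E_1$ preserves $\Delta$. It changes $V$ by a factor $1+O(w)$ and reverses the sign of $\mu(1/2)$. We may therefore assume that $\mu(1/2)\ge0$.

It suffices to prove the conclusions along some subsequence of each subsequence. So assume that

$$1/\ell\to\kappa,\qquad \mu(0)/\ell\to y_0,\qquad \mu(-1)/\ell\to y_1,$$

where $y_0$ and $y_1$ may be infinite. There are four cases. In each, $\varphi$ and $T$ refer to the centered sum under the tilt being used.

*Case 1: $y_0=-\infty$.* Choose $\theta\in(0,1/2]$ with $\mu(\theta)=0$. By (9), $\theta\ell\to\infty$. By (7),

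$$H(y):=\frac{2\pi e^{-\theta y}G(y)}{M(\theta)K(\theta)}=\int\frac{K(t)}{K(\theta)}e^{i\xi y}\varphi(\xi)\,d\xi.$$

Apply (4) at low frequencies. At high frequencies, (8) gives $|K(t)/K(\theta)|\le(1+o(1))/\cosh\pi\xi$, so (5) applies. We obtain

$$H(0)\sim\frac{\sqrt{2\pi}}{\ell},\qquad H''(0)\le-(1+o(1))\frac{\sqrt{2\pi}}{\ell^3}+(1+o(1))\frac{\sqrt{2\pi}}{\ell V_*}.$$

Since $\Delta=(\log H)''(0)\le H''(0)/H(0)$,

$$0<\Delta\le\frac{1+o(1)}{V_*}-\frac{1+o(1)}{\ell^2}.$$

Both conclusions follow.

*Case 2: $y_0$ is finite.* Let $\Psi$ be the distribution function of $\kappa L+\sqrt{1-\kappa^2}\,Y$, where $L$ is standard logistic and $Y$ is standard normal, independent of each other and of $Z$. Since $G(0)=\Pr(L\le Z)$, Lemma 2 gives $G(0)\to\Psi(y_0)>0$.

For $j=1,2$, equation (7) with $\theta=0$ gives

$$G^{(j)}(0)=\frac1{2\pi}\int(i\xi)^{j-1}\frac{\pi\xi}{\sinh\pi\xi}\,e^{i\xi\mu(0)}\varphi(\xi)\,d\xi.$$

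The high frequencies contribute $O(T)$. At low frequencies, substitute $\xi=\eta/\ell$ and use dominated convergence. The dominating function comes from Lemma 2 if $\kappa<1$, and from the factor $\pi\xi/\sinh\pi\xi$ if $\kappa=1$. Thus

$$\ell^jG^{(j)}(0)=\Psi^{(j)}(y_0)+o(1)+O(\ell^jT),$$

and (5) yields

$$\ell^2\Delta=(\log\Psi)''(y_0)+o(1)+O(\ell/V_*). \tag{10}$$

The first term on the right is strictly negative. To see this, note that $\psi=\Psi'$ is positive and real-analytic. It is log-concave because convolution preserves log-concavity [11]. Therefore

$$\frac{\psi'(y_0)}{\psi(y_0)}\Psi(y_0)\le\int_{-\infty}^{y_0}\psi'(u)\,du=\psi(y_0).$$

Equality would make $\psi'/\psi$ constant on a half-line, and hence everywhere. This is impossible for a density on $\mathbb R$.

Since $\Delta>0$, equation (10) forces $V_*=O(\ell)$ and $\Delta=O(1/(\ell V_*))$. Hence $V/V_*\to\infty$ and $V_*\Delta\to0$.

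*Case 3: $y_0=+\infty$ and $y_1=-\infty$.* Choose $\theta\in(-1,0)$ with $\mu(\theta)=0$. By (9), both $|\theta|\ell$ and $(1+\theta)\ell$ tend to infinity. Use (7) with $j=2$, and apply (4) to

$$P(\eta)=\Big(1+\frac{i\eta}{\theta\ell}\Big)^2\frac{K(\theta+i\eta/\ell)}{K(\theta)}\to1.$$

This gives

$$\frac{2\pi G''(0)}{M(\theta)}=(\sqrt{2\pi}+o(1))\frac{\theta^2K(\theta)}{\ell}+O(T).$$

Here $\theta^2K(\theta)\le-|\theta|\le-1/\ell$ eventually. By (5), the right side is at most $-\ell^{-2}+O(1/(\ell V_*))$. But $\Delta>0$ implies $G''(0)>0$, so $V_*=O(\ell)$.

Also, $\theta$ minimizes $M$, so $M(\theta)\le1$. Chebyshev's inequality gives $G(0)\to1$. Hence $\Delta\le G''(0)/G(0)=O(1/(\ell V_*))$, and we conclude as in Case 2.

*Case 4: $y_0=+\infty$ and $y_1>-\infty$.* Let $\chi(u)=\sigma(u)^2\tanh(u/2)$. This function is bounded, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Since $\sigma''(u)=-e^{-u}\chi(u)$,

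$$G''(y)=-e^{-y}M(-1)\,\mathbb E_{-1}\chi(y+Z). \tag{11}$$

If $y_1=+\infty$, Chebyshev's inequality gives $\mathbb E_{-1}\chi(Z)\to1$. If $y_1$ is finite, (9) forces $\ell\to\infty$. Then by Lemma 2, the tilted law of $Z/\ell$ converges to a normal law with mean $y_1$ and variance $1$, so $\mathbb E_{-1}\chi(Z)\to\Phi(y_1)>0$. Either way $G''(0)<0$ eventually, so this case cannot occur. □

**Lemma 5:** Fix $0<q<1$ and $\rho>1$. Choose $n$ so that $nq\in\mathbb Z+\frac12$ and $nq(1-q)w^2\sim\rho V_*$. Take $n$ propositional hidden causes of strength $w$, each with prior odds $e^{-w/2}q/(1-q)$. Then, for the logistic link,

$$V_*\,(\log G)''(-nqw)\to1-1/\rho.$$

*Proof:* Under the tilt $\theta=1/2$, each cause is present with probability $q$. The centered sum $U=Z-nqw$ lies in $w(\mathbb Z+\frac12)$, and $\ell^2\sim\rho V_*$. Since $K(\frac12+i\xi)=\pi/\cosh\pi\xi$, the function $e^{-y/2}G(y-nqw)$ is a constant multiple of

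$$\int\frac{e^{i\xi y}\varphi(\xi)}{\cosh\pi\xi}\,d\xi.$$

Put $I_j=\ell^{j+1}\int\xi^j\varphi(\xi)/\cosh\pi\xi\,d\xi$. By (4) and (5), $I_0\to\sqrt{2\pi}$ and $I_1\to0$. By (4) and (6), $I_2\to\sqrt{2\pi}(1-\rho)$. Therefore

$$\ell^2(\log G)''(-nqw)=-I_2/I_0+(I_1/I_0)^2\to\rho-1.\qquad\square$$

When $q=1/(2k)$ for a positive integer $k$, a suitable $n$ can be found among the odd multiples of $k$.

**Theorem 2:** $N_\sigma(w)\sim e^{2\pi^2/w}/(4\pi^2)$.

*Proof:* By (2), the claim is that $N_\sigma(w)\sim4V_*/w^2$. Fix $\varepsilon>0$. If $n\le(1-\varepsilon)4V_*/w^2$, then $V\le nw^2/4\le(1-\varepsilon)V_*$. By Lemma 4, every such $G$ is log-concave once $w$ is small enough.

Conversely, take $q=1/2$ and any $\rho>1$ in Lemma 5. This gives $n\sim4\rho V_*/w^2$ propositional causes for which $G$ is not log-concave. Lemma 1 completes both directions. □

**Theorem 4:** $R(w)\sim16\pi^2w^{-2}e^{-2\pi^2/w}$.

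*Proof:* The logarithm of the ratio in (1) equals

$$\int_0^\alpha\!\int_0^{\alpha'}(\log G)''(\beta+u+v)\,dv\,du.$$

So $R(w)$ is the supremum of $(\log G)''$ over all points and all allowed hidden causes. Lemma 4 gives $\limsup V_*R(w)\le1$. Lemma 5 gives $\liminf V_*R(w)\ge1-1/\rho$ for every $\rho>1$. Now use (2). □

**Theorem 5:** With $a,b\ge0$, hidden causes in $[0,w]$, and $w$ small, the bound $\beta\ge-(1-\varepsilon)\beta_*(w)$ guarantees explaining away, and the bound $\beta\ge-(1+\varepsilon)\beta_*(w)$ does not.

*Proof:* Note that $\beta_*(w)\sim V_*/w$. Since $a,b\ge0$, a failure of (1) requires $(\log G)''(s)>0$ at some $s\ge\beta$. Suppose that this happens along a sequence with $s\ge-(1-\varepsilon)\beta_*(w)$. By Lemma 4, $V\ge(1-o(1))V_*$.

A variable in $[0,w]$ has variance at most $w$ times its mean. Thus, by (9),

$$\mathbb E_{-1}(s+Z)\ge s+V_{-1}/w\ge(\varepsilon-o(1))V/w.$$

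The right side divided by $\ell$ tends to infinity. Chebyshev's inequality and (11) then give $G''(s)<0$, a contradiction.

For the second claim, choose $q=1/(2k)$ and $\rho>1$ with $\rho/(1-q)<1+\varepsilon$. Lemma 5 gives $(\log G)''(s_0)>0$ at

$$s_0=-nqw\sim-\frac{\rho}{1-q}\,\beta_*(w).$$

Take $\beta=s_0$, and let $a$ and $b$ be propositional with sufficiently small strength. □

### D. Probit Gates

We now use the probit values of $W$ and $V_*$.

**Theorem 3:** $N_\Phi(w)\sim e^{2\pi^2/w^2}/(2\pi^2)$.

*Proof:* By (2), the claimed capacity is again $4V_*/w^2$. Let $\gamma$ be the standard normal density, and let $g(s)=G'(s)=\mathbb E\gamma(s+Z)$. The distribution function of a log-concave density is log-concave [11]. For the guarantee, it therefore suffices to show that $g$ is log-concave when $n\le(1-\varepsilon)4V_*/w^2$ and $w$ is small.

Suppose instead that $(\log g)''(s)>0$ along a sequence, and absorb $s$ into $Z$. The function $\theta+\mu(\theta)$ increases continuously from $-\infty$ to $\infty$, so it has a zero $\theta$. Under that tilt, $U=Z+\theta$ is centered. Let $V$, $\ell$, and $\varphi$ refer to this variable, so that $V\le nw^2/4\le(1-\varepsilon)V_*$.

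Completing the square shows that $e^{-\theta y}g(y)$ is a constant multiple of $H(y)=\mathbb E_\theta\gamma(y+U)$. By Fourier inversion,

$$-2\pi\ell^3H''(0)=\ell^3\int W\varphi\,d\xi. \tag{12}$$

At low frequencies, substitute $\xi=\eta/\ell$. By Lemma 2, the resulting integrand $\eta^2e^{-\eta^2/(2\ell^2)}\varphi(\eta/\ell)$ converges to $\eta^2e^{-\eta^2/2}$ and is bounded in modulus by $\eta^2e^{-2\eta^2/\pi^2}$. So the low part of (12) tends to $\sqrt{2\pi}$. By (5), the high part has modulus at most $\sqrt{2\pi}(1-\varepsilon)+o(1)$. Hence $H''(0)<0$ eventually, a contradiction.

Conversely, fix $\rho>1$, and take odd $n\sim4\rho V_*/w^2$. Let $U$ be the centered sum of $n$ propositional causes of strength $w$ and probability $1/2$. Put $H(y)=\mathbb E\gamma(y+U)$. By (6), the right side of (12) now tends to $\sqrt{2\pi}(1-\rho)<0$. For small $w$, the even function $H$ thus has $H''(0)>0$. So there is $h>0$ with

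$$H(h)H(-h)>H(0)^2. \tag{13}$$

Fix these $w$, $n$, and $h$, and change the prior odds of every hidden cause to $e^{-\theta w}$. For the resulting probit gate, $e^{-\theta y}G(y-nw/2-\theta)$ is a constant multiple of

$$\mathbb E\left[e^{-\theta(y+U)}\frac{\Phi(y+U-\theta)}{\Phi(-\theta)}\right],$$

where $U$ keeps its symmetric distribution. As $\theta\to\infty$, the relation $\Phi(-u)\sim\gamma(u)/u$ shows that this finite sum converges to $\sqrt{2\pi}\,H(y)$. By (13), $G$ is not log-concave for large $\theta$. Lemma 1 completes the proof. □
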